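# Dynamic Privacy Allocation for Locally Private Principal Component Analysis: Optimal Rates and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many users are needed to estimate the leading eigenvector of a spiked covariance matrix under $\epsilon$-local differential privacy. For dimension $d$, spike strength $\theta\le 1/4$, error $\alpha$ and $r$ rounds of communication, the answer is of order
$$\frac{d^2}{\epsilon^2\theta^2}\Big[\frac1{\alpha^2}+r\big((d/\alpha^2)^{1/r}-1\big)\Big].$$
A one-bit algorithm attains this bound by allocating its privacy budget dynamically over the rounds, and no interactive protocol does better. At constant accuracy, the dependence on the dimension is $d^3$ with one round, $d^{5/2}$ with two, and $d^2\ln d$ with any number. For weak spikes and users who speak once, we also find the leading constant, at which recovery jumps from impossible to asymptotically perfect.

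## 1. Introduction

Principal Component Analysis (PCA) looks for the direction in which data vary most. Its standard benchmark is the spiked covariance model [1], where a $d$-dimensional Gaussian sample has excess variance $\theta$ along one unknown direction. Without privacy, the leading sample eigenvector becomes informative once the number of samples exceeds $d/\theta^2$ [2, 3].

When the samples belong to individuals, they can be protected by Differential Privacy. With a trusted server, near-optimal algorithms for PCA are available [4, 5], including recent gap-free guarantees [6]. Local Differential Privacy (LDP) [7] removes the trusted server, and there the picture is less complete. Wang and Xu [8] study the one-round setting and perturb each user's outer product. Interactive methods run a noisy power iteration [9, 10, 11]. The federated method of [12] averages locally computed subspaces, so it needs many samples per user. Lower bounds follow from the Fisher information inequalities of [13].

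However, these upper and lower bounds do not meet. They leave open the sample complexity of locally private PCA, the number of rounds needed to attain it, and the private counterpart of the threshold $d/\theta^2$.

Our starting point is the work of Zhang, Fay and Johansson [14] on strongly convex federated learning; see also [15]. They track how the noise of each round reaches the final error and then solve an allocation problem for the privacy budget. Their iteration is a contraction, so early rounds can be made cheap. PCA is different because a direction and its negative generate the same data, and the early rounds must break this symmetry. We formulate the corresponding allocation problem and show that its value constrains every protocol.

**Table 1.** Number of users, in units of $d^2/(\epsilon^2\theta^2)$, for $\theta\le1/4$. The first three rows are our specializations of the cited methods to this model. The first uses approximate LDP.

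| Method | Rounds | Users |
|---|---|---|
| Covariance perturbation [8] | $1$ | $\widetilde O(d/\alpha^2)$ |
| Noisy power method, equal budgets [9] | $O(\ln(d/\alpha))$ | $O(\alpha^{-2}\ln(d/\alpha))$ |
| Fisher information bound [13] | any | $\Omega(\alpha^{-2})$ |
| This paper | $r$ | $\Theta\big(\alpha^{-2}+r((d/\alpha^2)^{1/r}-1)\big)$ |
| This paper | any | $\Theta(\alpha^{-2}+\ln d)$ |

**Contribution.** We determine the sample complexity up to absolute constants, simultaneously for every accuracy and every number of rounds (Table 1). For $\theta\le1/4$, the lower bound covers all interactive protocols. For protocols whose privacy follows from composition, it extends to all $\theta\le d$. We also prove a sharp recovery threshold for sequential protocols, which is asymptotic to $\pi^2d^2\ln d/(\epsilon^2\theta^2)$ for small $\epsilon$ and $\theta$. To our knowledge, the necessity of the logarithm, the dependence on $r$ and the threshold are all new.

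Several ingredients have precedents. Measuring a sample along the current estimate and a random orthogonal direction is used in compressed versions of Oja's algorithm [16, 17]. A logarithmic escape time is known for online gradient descent [18]. Lower bounds that limit the growth of the overlap appear for matrix queries [19, 20] and nonlinear bandits [21, 22]. Separations between numbers of LDP rounds were obtained from pointer chasing in [23]. Our lower bound combines the Fisher information method of [13] with the sign symmetry, which makes the information bound its own growth rate.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $DH$ for the Jacobian of $H$, and $\Pi_T$ for the orthogonal projection onto a subspace $T$. Angles are between lines, so they ignore signs. The standard Gaussian measure is $\gamma$, and $W_2$ is the quadratic Wasserstein distance. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line.

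## 2. Problem Formulation and LDP

This section specifies the statistical model and the admissible protocols.

### 2.1. Problem Formulation

Each of $n$ users holds one sample $X_i\in\mathbb R^d$. For $w\in\mathbb R^d$, let $P_w=\mathcal N(0,I_d+ww^T)$.

**Assumption 2.1.** The samples are independent with law $P_w$, where $w=\sqrt\lambda\,v$. The unit vector $v$ and the strength $\lambda\in[\theta,2\theta]$ are unknown, and $\theta\in(0,d]$ is known.

The server outputs a unit vector $\hat v$. A protocol has *error $\alpha$* if $\sin\angle(\hat v,v)\le\alpha$ with probability at least $2/3$ for every admissible $(\lambda,v)$. Throughout, $\alpha\in(0,1/2]$, $\epsilon\in(0,1]$, and $d$ exceeds an absolute constant. We count users in units of
$$n_0=\frac{d^2}{\epsilon^2\theta^2}\ge1.$$

### 2.2. Local Differential Privacy

In each round, the server selects some users and a randomizer for each of them, based on the transcript so far. The selected users apply their randomizers to their samples and reply simultaneously. The server's coins are part of the initial transcript.

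**Definition 2.2 ($\epsilon$-LDP).** A randomizer or protocol is $\epsilon$-LDP if replacing one user's sample changes the probability of every set of transcripts by a factor of at most $e^\epsilon$.

The following subclasses are standard [7, 24].

**Definition 2.3.** An $\epsilon$-LDP protocol is *sequential* if every user speaks at most once. It is *compositional* if each message comes from an $\epsilon_t$-LDP randomizer and each user's $\epsilon_t$ always sum to at most $\epsilon$.

Sequential protocols are compositional.

## 3. Algorithm Development

The basic step takes a unit vector $x$, a subspace $T\perp x$ and a number $N$ of new users.

> **Probe$(x,T,N)$**
>
> - **Server:** send $x$ and an independent uniform unit vector $y_i\in T$ to each of $N$ new users.
> - **User $i$:** compute $\operatorname{sign}(\langle x,X_i\rangle\langle y_i,X_i\rangle)$, flip it with probability $1/(1+e^\epsilon)$, and send the result $z_i$.
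> - **Server:** return the unit vector in the direction of $\sum_i z_iy_i$.

The mean of $z_iy_i$ is exactly parallel to $\Pi_Tv$, whatever $\lambda$ is. Since $T$ must be orthogonal to $x$, we alternate between two subspaces. A third subspace serves to align the two estimates at the end.

> **Algorithm 1**
>
> **Input:** $N_1,\dots,N_r$.
>
> 1. Draw a uniformly random orthogonal decomposition $\mathbb R^d=V_1\oplus V_2\oplus V_3$ with dimensions as equal as possible. Draw uniform unit vectors $x_0\in V_1$ and $x_0'\in V_2$.
> 2. For $j=1,\dots,r-1$, set $x_j=\mathrm{Probe}(x'_{j-1},V_1,N_j)$ and $x_j'=\mathrm{Probe}(x_{j-1},V_2,N_j)$.
> 3. Set $m=\mathrm{Probe}(x_{r-1},V_2\oplus V_3,N_r)$ and $m'=\mathrm{Probe}(x'_{r-1},V_1\oplus V_3,N_r)$.
>
> **Output:** the unit vector in the direction of
> $$m+\frac{\langle\Pi_{V_3}m,\Pi_{V_3}m'\rangle}{|\Pi_{V_3}m'|^2}\,\Pi_{V_1}m'.$$

Algorithm 1 uses $r$ rounds. Every user sends one randomized-response bit, so the algorithm is sequential and $\epsilon$-LDP. The noise variance in round $j$ is proportional to $1/(N_j\epsilon^2)$. Fixing the number of users therefore fixes the sum of the inverse variances, which is the form of the budget constraint in [14].

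## 4. Analysis

We begin with one round, bounding what privacy permits and what Probe achieves. We then allocate the budget over the rounds, and finally identify the leading constant. The proofs are in the Appendix.

### 4.1. Separate Analysis of Privacy and Utility

To measure what an arbitrary protocol has learned, we place a prior on the spike. Fix $\delta\in(0,1/2]$ and set
$$u\sim\gamma,\qquad w(u)=\sqrt\tau\,\operatorname{clip}(u),\qquad \tau=(1+\delta)\theta/d, \tag{1}$$
where clip is the projection onto the ball of radius $\sqrt{2\theta/\tau}\ge\sqrt{4d/3}$. Then $|w(u)|^2\le2\theta$ always, and Assumption 2.1 holds whenever $|u|^2\ge d/(1+\delta)$.

Let $\mathcal F_j$ be the transcript after round $j$, and let $S_j$ be the gradient in $u$ of its log-likelihood. Our Lyapunov function is $J_j=\mathbb E[|S_j|^2\mid\mathcal F_j]$, with $J_0=0$.

**Lemma 4.1.** *Consider an $\epsilon$-LDP protocol with $n$ users. Suppose that it is compositional or that $\theta\le1/4$. Then there are $\mathcal F_{j-1}$-measurable $b_j\ge0$ with $\mathbb E\sum_jb_j\le Cn/n_0$ such that*
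$$\mathbb E[J_j\mid\mathcal F_{j-1}]\le J_{j-1}+b_j\min\Big\{1+J_{j-1},\ \frac d{1+\theta}\Big\}. \tag{2}$$

The second entry of the minimum is the usual Fisher information bound. The first says that a protocol which knows little can only learn slowly. Probe has the same two regimes.

**Lemma 4.2.** *Let Assumption 2.1 hold, and suppose that $\dim T\ge d/4$ and $|\Pi_Tv|\ge1/2$. Put*
$$a=\langle x,v\rangle,\qquad \Lambda=\frac N{n_0}\cdot\frac{a^2}{1+\theta a^2}.$$
*With probability at least $1-C/d-C/(d\Lambda)$, the output $m$ of $\mathrm{Probe}(x,T,N)$ satisfies $\tan^2\angle(m,\Pi_Tv)\le C/\Lambda$.*

### 4.2. Privacy-Utility Analysis with Dynamic Allocation

By Lemma 4.2, turning a squared overlap $q_{j-1}$ into a signal-to-noise ratio $q_j$ costs about $n_0(q_j/q_{j-1}+\theta q_j)$ users. This leads to the allocation problem
$$\text{minimize}\ \sum_{j=1}^r\Big(\frac{q_j}{q_{j-1}}+\theta q_j\Big)\quad\text{s.t.}\quad q_0=\frac1d,\quad q_j\le1\ \ (j<r),\quad q_r=\frac1{\alpha^2}.$$
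For $r\le\log_2d$, we put $G=(d/\alpha^2)^{1/r}$ and choose
$$q_j=\min\{1,G^j/d\}\ \ (j<r),\qquad N_j=\Big\lceil C_0n_0\Big(\frac{q_j}{q_{j-1}}+\theta q_j\Big)\Big\rceil, \tag{3}$$
where $C_0$ is a large absolute constant. If more rounds are available, we use only $\lfloor\log_2d\rfloor$ of them.

**Theorem 4.3.** *Let Assumption 2.1 hold. For $r\ge1$, define*
$$\Psi_r=\frac{1+\theta}{\alpha^2}+r\big((d/\alpha^2)^{1/r}-1\big).$$

*(a) Algorithm 1 with allocation (3) has error $\alpha$ and uses at most $Cn_0\Psi_r$ users.*

*(b) Every compositional $r$-round protocol with error $\alpha$ has $n\ge cn_0\Psi_r$. If $\theta\le1/4$, the same holds for every $r$-round $\epsilon$-LDP protocol.*

As $r$ grows, the second term of $\Psi_r$ decreases to $\ln(d/\alpha^2)$. With unrestricted rounds, the sample complexity is therefore of order $n_0\big((1+\theta)/\alpha^2+\ln d\big)$. Dynamic allocation makes the logarithm additive, and part (b) shows that it cannot be removed. For constant $\alpha$ and $\theta$, reaching this optimum takes $\Theta(\ln d)$ rounds.

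### 4.3. The Sharp Threshold

Let $(g,W)$ be standard Gaussian in $\mathbb R\times\mathbb R^k$, and let $z$ be the output of a randomizer applied to $(g,W)$. Define
$$\mathcal I_\epsilon=\sup\ \mathbb E\,\big|\mathbb E[gW\mid z]\big|^2,$$
where the supremum is over all $k\ge1$ and all $\epsilon$-LDP randomizers.

**Theorem 4.4.** *Let Assumption 2.1 hold. Fix $\epsilon$ and $\eta\in(0,1)$, let $d\to\infty$ and $\theta=\theta_d\to0$, and set*
$$n^\star=\frac{d^2\ln d}{\mathcal I_\epsilon\,\theta^2}.$$

*(a) If $n\ge(1+\eta)n^\star$, some sequential protocol achieves $\langle\hat v,v\rangle^2\to1$ in probability, uniformly in $(\lambda,v)$.*

*(b) If $n\le(1-\eta)n^\star$, every sequential protocol has $\mathbb E\langle\hat v,v\rangle^2=O(d^{-\eta/2})$ for some admissible $(\lambda,v)$.*

*Moreover, $\frac4{\pi^2}\tanh^2(\epsilon/2)\le\mathcal I_\epsilon\le\frac1{\pi^2}(e^\epsilon-1)^2$, so $\mathcal I_\epsilon\sim\epsilon^2/\pi^2$ as $\epsilon\to0$.*

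Equivalently, when $n\gg d^2\ln d$, the weakest spike that a sequential protocol can recover has strength $d\sqrt{\ln d/(\mathcal I_\epsilon n)}$. The non-private value is $\sqrt{d/n}$.

## 5. Conclusions

The sample complexity of locally private PCA in the spiked model is, up to constants, the value of a budget allocation problem. A one-bit algorithm attains this value, and a recursion for the Fisher information shows that it cannot be improved. Our lower bound does not cover non-compositional protocols when $\theta>1/4$, and the sharp constant is proved only for sequential protocols and weak spikes. Several spikes, and several samples per user, are natural next cases.

## References

[1] I. M. Johnstone, "On the distribution of the largest eigenvalue in principal components analysis," *Ann. Statist.*, 2001.

[2] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, 2005.

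[3] D. Paul, "Asymptotics of sample eigenstructure for a large dimensional spiked covariance model," *Statist. Sinica*, 2007.

[4] X. Liu, W. Kong, P. Jain, and S. Oh, "DP-PCA: Statistically optimal and differentially private PCA," *NeurIPS*, 2022.

[5] T. T. Cai, D. Xia, and M. Zha, "Optimal differentially private PCA and estimation for spiked covariance matrices," preprint, 2024.

[6] A. Ene and H. L. Nguyen, "Gap-free differentially private PCA for Gaussian data," arXiv:2609.31614, 2026.

[7] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Minimax optimal procedures for locally private estimation," *JASA*, 2018.

[8] D. Wang and J. Xu, "Principal component analysis in the local differential privacy model," *Theoret. Comput. Sci.*, 2020.

[9] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," *NeurIPS*, 2014.

[10] M.-F. Balcan, S. S. Du, Y. Wang, and A. W. Yu, "An improved gap-dependency analysis of the noisy power method," *COLT*, 2016.

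[11] J. Ge, Z. Wang, M. Wang, and H. Liu, "Minimax-optimal privacy-preserving sparse PCA in distributed systems," *AISTATS*, 2018.

[12] J. Li, T. T. Cai, D. Xia, and A. R. Zhang, "Federated PCA and estimation for spiked covariance matrices: Optimal rates and efficient algorithm," preprint, 2024.

[13] L. P. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[14] J. Zhang, D. Fay, and M. Johansson, "Dynamic privacy allocation for locally differentially private federated learning with composite objectives," arXiv:2308.01139, 2023.

[15] J. Hong, Z. Wang, and J. Zhou, "Dynamic privacy budget allocation improves data efficiency of differentially private gradient descent," *FAccT*, 2022.

[16] E. Oja, "Simplified neuron model as a principal component analyzer," *J. Math. Biol.*, 1982.

[17] A. Saad-Falcon, B. Ancelin, and J. Romberg, "Global convergence of adaptive sensing for principal eigenvector estimation," preprint, 2025.

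[18] G. Ben Arous, R. Gheissari, and A. Jagannath, "Online stochastic gradient descent on non-convex losses from high-dimensional inference," *JMLR*, 2021.

[19] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

[20] P. Kacham and D. P. Woodruff, "Lower bounds on adaptive sensing for matrix recovery," *NeurIPS*, 2023.

[21] T. Lattimore and B. Hao, "Bandit phase retrieval," *NeurIPS*, 2021.

[22] N. Rajaraman, Y. Han, J. Jiao, and K. Ramchandran, "Statistical complexity and optimal algorithms for nonlinear ridge bandits," *Ann. Statist.*, 2024.

[23] M. Joseph, J. Mao, and A. Roth, "Exponential separations in local differential privacy," *SODA*, 2020.

[24] M. Joseph, J. Mao, S. Neel, and A. Roth, "The role of interactivity in local differential privacy," *FOCS*, 2019.

[25] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

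[26] A. A. Balinsky, W. D. Evans, and R. T. Lewis, *The Analysis and Geometry of Hardy's Inequality*, Springer, 2015.

## A. Appendix

### A.1. Proof of Lemma 4.1

We use three classical inequalities for the Gaussian measure [25].

**Fact A.1 (Talagrand, Gross, Poincaré).** *If a probability measure $\mu$ has density $\ell$ with respect to $\gamma$, and $\ln\ell$ is bounded and Lipschitz, then*
$$W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)\le\mathbb E_\mu|\nabla\ln\ell|^2.$$
*Every Lipschitz map $H$ satisfies $\mathbb E_\gamma|H-\mathbb E_\gamma H|^2\le\mathbb E_\gamma\|DH\|_F^2$.*

Suppose that $H$ is odd and Lipschitz, with $\|DH\|_F\le L$. Then $\mathbb E_\gamma H=0$, so $\mathbb E_\gamma|H|^2\le L^2$. Since $H$ is $L$-Lipschitz, an optimal coupling of $\mu$ and $\gamma$ gives
$$\mathbb E_\mu|H|^2\le2L^2\big(1+W_2^2(\mu,\gamma)\big). \tag{4}$$

For a bounded function $h$, let $F_h(w)=\int h\,dP_w$, and let $\|h\|_2$ be its norm in $L^2(P_0)$. The measures $P_w$ are mutually equivalent, so pointwise statements about $h$ are meant almost everywhere.

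**Lemma A.2.** *The function $F_h$ is even and smooth, with $\nabla^2F_h(0)=\int h(x)(xx^T-I)\,dP_0$. For all $w$,*
$$|\nabla F_h(w)|\le\|h\|_\infty,\qquad\|\nabla^2F_h(w)\|_F\le\sqrt2\,\|h\|_\infty,$$
$$\|\nabla^2F_h(w)-\nabla^2F_h(0)\|_F\le6|w|\,\|h\|_\infty.$$
*For $|w|^2\le1/2$, we also have $|F_h(w)|+\|\nabla^2F_h(w)\|_F\le C\|h\|_2$.*

*Proof.* Write $X=Z+gw$, with $Z\sim\gamma$ and $g\sim\mathcal N(0,1)$ independent. For a symmetric matrix $A$ with $\|A\|_F=1$, let $p(z)=z^TAz-\operatorname{tr}A$, so that $\mathbb Ep(Z)^2=2$. Differentiating the Gaussian density gives
$$\nabla F_h=\mathbb E[g\,h(Z+gw)Z],\qquad\langle A,\nabla^2F_h\rangle=\mathbb E[g^2h(Z+gw)p(Z)].$$
These yield the formula at $0$ and the first two bounds. For a fixed vector $y$,
$$\tfrac d{ds}\mathbb E[h(Z+sy)p(Z)]=\mathbb E\big[h(Z+sy)\big(p(Z)\langle y,Z\rangle-2\langle AZ,y\rangle\big)\big].$$
The right side is at most $(2+\sqrt2)|y|\|h\|_\infty$ in absolute value. Taking $y=gw$ and using $\mathbb E|g|^3<1.6$ proves the third bound.

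Finally, a change of measure and the Cauchy–Schwarz inequality give $|\mathbb Eh(Z+y)|\le e^{|y|^2/2}\|h\|_2$ and
$$|\mathbb E[h(Z+y)p(Z)]|\le e^{|y|^2/2}\big(\mathbb Ep(Z+y)^2\big)^{1/2}\|h\|_2\le e^{|y|^2/2}(2+|y|^2)\|h\|_2.$$
For $y=gw$ with $|w|^2\le1/2$, the exponential is at most $e^{g^2/4}$. Integrating over $g$ proves the last claim. ∎

**Posterior gradients.** Let $\|\cdot\|_*$ be $\|\cdot\|_\infty$ if the protocol is compositional, and $\|\cdot\|_2$ otherwise. In the second case $|w(u)|^2\le2\theta\le1/2$. Define
$$H_h(u)=\sqrt\tau\,(\nabla F_h)(w(u)).$$
The map clip is odd and 1-Lipschitz. Hence $H_h$ is odd, $|\nabla_uF_h(w(u))|\le|H_h(u)|$, and $\|DH_h\|_F\le C\tau\|h\|_*$. Since $\nabla F_h(0)=0$, Lemma A.2 also gives $|H_h|^2\le C\tau\min\{\theta,1\}\|h\|_*^2$. Together with (4), this shows that
$$\mathbb E_\mu|\nabla_uF_h(w(u))|^2\le C\tau^2\|h\|_*^2\min\Big\{1+W_2^2(\mu,\gamma),\ \frac d{1+\theta}\Big\}. \tag{5}$$

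**One round.** Given the samples, the likelihood of a transcript is proportional to $\prod_if_i(X_i)$, where $f_i$ is the product of the densities of user $i$'s messages. Normalize so that $F_{f_i}(0)=1$. Privacy gives $f_i(x)\le e^\epsilon f_i(x')$, and hence $e^{-\epsilon}\le f_i\le e^\epsilon$.

The posterior $\mu_j$ of $u$ has density proportional to $\prod_iF_{f_i}(w(u))$ with respect to $\gamma$. The logarithmic gradient of this density is $S_j$, so Fact A.1 gives $W_2^2(\mu_j,\gamma)\le J_j$.

Consider a user with current factor $f$ who speaks in round $j$. Let $Q$ be the conditional law of the message $z$ when $w=0$. Let $f_z$ be the updated factor, and put $\Delta_z=f_z-f$, so that $\int\Delta_z\,Q(dz)=0$. Given $u$ and the past, the messages of the round are independent, and this one has law $(F_{f_z}/F_f)\,Q(dz)$. Its contribution to $S_j-S_{j-1}$ is
$$s=\nabla_u\ln\frac{F_{f_z}}{F_f}=\frac1{F_{f_z}}\Big(\nabla_uF_{\Delta_z}-\frac{F_{\Delta_z}}{F_f}\nabla_uF_f\Big),$$
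which has mean zero given $u$ and the past.

We have $|F_{\Delta_z}|\le C\|\Delta_z\|_*$, $\|f\|_*\le e$, and $F_f,F_{f_z}\in[1/e,e]$. Applying (5) to $\Delta_z$ and to $f$ yields
$$\mathbb E[|s|^2\mid\mathcal F_{j-1}]\le C\tau^2\int\|\Delta_z\|_*^2\,Q(dz)\cdot\min\Big\{1+J_{j-1},\frac d{1+\theta}\Big\}.$$
Define $b_j$ as the sum of $C\tau^2\int\|\Delta_z\|_*^2\,Q(dz)$ over the users who speak in round $j$. The cross terms in $|S_j|^2$ have conditional mean zero, so (2) follows.

**Total budget.** It remains to show that, for each user, the sum of $\int\|\Delta_z\|_*^2\,Q(dz)$ over all rounds has expectation at most $C\epsilon^2$.

In the compositional case, $\|\Delta_z\|_\infty\le e(e^{\epsilon_t}-1)$ and $\sum_t\epsilon_t^2\le\epsilon^2$, which suffices.

In the general case, fix $w$ and set $\bar f=f/F_f(w)$. By the formula for the law of $z$, the process $\bar f(x)$ is a martingale under the parameter $w$. It starts at $1$ and stays in $[e^{-\epsilon},e^\epsilon]$. Its squared increments therefore have total expectation at most $(e^\epsilon-1)^2$, and the same holds after integrating $x$ against $P_0$. Since $f=\bar f/\int\bar f\,dP_0$, we have $\|\Delta_z\|_2\le C\|\bar f_z-\bar f\|_2$. Moreover, $Q$ is at most $e^2$ times the law of $z$ under $w$. This proves the claim.

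Summing over the users gives $\mathbb E\sum_jb_j\le C\tau^2n\epsilon^2\le Cn/n_0$. ∎

### A.2. Proof of Lemma 4.2

Let $\beta=|\Pi_Tv|$, $v_T=\Pi_Tv/\beta$ and $t=\langle y_i,v_T\rangle$. Since $x\perp y_i$, the arcsine formula for the signs of two jointly Gaussian variables gives
$$\mathbb E[z_i\mid y_i]=\frac2\pi\tanh\frac\epsilon2\ \arcsin\frac{\lambda a\beta t}{\sqrt{(1+\lambda a^2)(1+\lambda\beta^2t^2)}}.$$
This depends on $y_i$ only through $t$, so $\mathbb E[z_iy_i]=\kappa v_T$ for a scalar $\kappa$. Using $|\arcsin s|\ge|s|$, $\beta\ge1/2$ and $\theta\le\lambda\le2d$, we obtain
$$|\kappa|\ge\frac{c\,\epsilon\theta|a|}{\sqrt{1+\theta a^2}}\ \mathbb E\frac{t^2}{\sqrt{1+2dt^2}}\ge\frac{c\,\epsilon\theta|a|}{d\sqrt{1+\theta a^2}}.$$
Thus $N\kappa^2\ge c\Lambda$.

Let $\xi_i=z_iy_i-\kappa v_T$ and $\xi=\sum_i\xi_i$. Then $|\xi_i|\le2$ and $\operatorname{Cov}(\xi_i)\preceq\Pi_T/\dim T$. The sum $\sum_{i\ne i'}\langle\xi_i,\xi_{i'}\rangle$ has mean zero and variance at most $2N^2/\dim T$. Chebyshev's inequality gives
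$$\Pr\big(|\xi|^2>5N\big)\le\frac8d,\qquad\Pr\Big(|\langle\xi,v_T\rangle|>\frac{N|\kappa|}2\Big)\le\frac{16}{dN\kappa^2}.$$
Outside these two events, $\tan^2\angle(m,v_T)\le20/(N\kappa^2)\le C/\Lambda$. ∎

### A.3. Proof of Theorem 4.3

**Part (a).** First let $r\le\log_2d$, so that $G\ge2$. For a small absolute constant $c_0\le1/8$, the following holds with probability at least $0.9$: all three norms $|\Pi_{V_k}v|$ are at least $1/2$, and both $x_0$ and $x_0'$ have squared overlap at least $c_0q_0$ with $v$.

Suppose that both vectors entering round $j$ have squared overlap at least $c_0q_{j-1}$. By (3), both probes have $\Lambda\ge c_0C_0q_j$. For large $C_0$, Lemma 4.2 bounds their squared tangents by $1/q_j$. If $j<r$, the new squared overlaps are then at least
$$\frac14\cdot\frac{q_j}{1+q_j}\ge c_0q_j,$$
which continues the induction. Since $dq_j\ge\min\{2^j,d\}$, the failure probabilities sum to at most $Cr/d+C/(c_0C_0)\le0.1$.

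In the last round, $m$ and $m'$ are within $C\alpha/\sqrt{c_0C_0}$ of unit vectors parallel to $\Pi_{V_2\oplus V_3}v$ and $\Pi_{V_1\oplus V_3}v$, respectively. At these exact values, with either choice of signs, the output is $\pm v$ and $|\Pi_{V_3}m'|\ge1/2$. The output map is therefore $C$-Lipschitz in a fixed neighborhood of them. For large $C_0$, the error is at most $\alpha$.

We now count users. We have $q_j/q_{j-1}\le G$ for $j<r$, while $q_r/q_{r-1}=\max\{G,\alpha^{-2}\}$. Also $\sum_{j=1}^rq_j\le\sum_{j=1}^rG^j/d\le2\alpha^{-2}$. Since $G\le2(G-1)$, it follows that $2\sum_jN_j\le Cn_0\Psi_r$.

If $r>r_0=\lfloor\log_2d\rfloor$, we use $r_0$ rounds. Bernoulli's inequality gives
$$r_0(d/\alpha^2)^{1/r_0}\le4r_0\alpha^{-2/r_0}\le4(r_0+\alpha^{-2}).$$
Since $\Psi_r\ge(1+\theta)\alpha^{-2}+\ln d$, we conclude that $\Psi_{r_0}\le C\Psi_r$.

**Part (b).** We need one more classical inequality [26].

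**Fact A.3 (Hardy).** *For $k\ge3$ and $\varphi\in H^1(\mathbb R^k)$, we have $(k-2)^2\int\varphi(y)^2|y|^{-2}dy\le4\int|\nabla\varphi|^2$.*

Use the prior (1) with $\delta=1/2$. Let $B$ be $100$ times the bound $Cn/n_0$ in Lemma 4.1. Halt the protocol, with an arbitrary output, before any round that would make $\sum_jb_j$ exceed $B$. By Markov's inequality this happens with probability at most $0.01$. The halted protocol satisfies (2), with $\sum_jb_j\le B$ surely.

By (2), the process $(1+J_j)/\prod_{i\le j}(1+b_i)$ is a supermartingale. The denominator is at most $(1+B/r)^r$ by the inequality of arithmetic and geometric means. Using also the second entry of the minimum in (2), we get
$$1+\mathbb EJ_r\le(1+B/r)^r,\qquad\mathbb EJ_r\le\frac{Bd}{1+\theta}. \tag{6}$$

Let $u_\perp$ be the component of $u$ orthogonal to $\hat v$. The Lebesgue density of the posterior has logarithmic gradient $S_r-u$. Apply Fact A.3 to its square root on each hyperplane orthogonal to $\hat v$, and then average. Since $\mathbb E[S_r\mid u]=0$, this gives
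$$(d-3)^2\,\mathbb E|u_\perp|^{-2}\le\mathbb E|S_r-u|^2=\mathbb EJ_r+d.$$

The event $2d/3\le|u|^2\le4d/3$ has probability at least $1-18/d$, and Assumption 2.1 holds on it. Hence $|u_\perp|^2\le4d\alpha^2/3$ with probability at least $\frac23(1-18/d)-0.01\ge0.6$. For large $d$, this gives $\mathbb EJ_r+d\ge0.4\,d/\alpha^2$. As $\alpha\le1/2$, we obtain $\mathbb EJ_r\ge d/(7\alpha^2)$.

Write $\phi(t)=t^{1/r}-1$. By (6),
$$B\ge\frac{1+\theta}{7\alpha^2}\qquad\text{and}\qquad B\ge r\,\phi\Big(\frac d{7\alpha^2}\Big).$$
For $t\ge49$, we have $\phi(t)=7^{1/r}\phi(t/7)+\phi(7)\le8\phi(t/7)$. Therefore $B\ge c\Psi_r$, which proves (b). ∎

### A.4. Proof of Theorem 4.4

**Bounds on $\mathcal I_\epsilon$.** Given $z$, the density of $(g,W)$ relative to its prior takes values in an interval of length at most $e^\epsilon-1$. For a unit vector $y$, the variable $g\langle y,W\rangle$ has mean zero and absolute mean $2/\pi$. Subtracting the midpoint of the interval from the density gives
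$$|\mathbb E[gW\mid z]|\le(e^\epsilon-1)/\pi\le1. \tag{7}$$
This proves the upper bound. Randomized response applied to $\operatorname{sign}(gW)$, with $k=1$, proves the lower bound.

In the rest of the proof, $\delta>0$ is a constant chosen small in terms of $\eta$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$ and may depend on $\delta$ and $\epsilon$.

**Part (a).** Fix a randomizer for which $\psi(z)=\mathbb E[gW\mid z]$ satisfies $\mathcal I:=\mathbb E|\psi|^2\ge(1-\delta)\mathcal I_\epsilon$. Let $x$ be the current unit vector, and put $a=\langle x,v\rangle$.

*One message.* For each new user, the server draws a uniform sign $\sigma$ and a uniform orthonormal $k$-frame $E$ in $x^\perp$. The user applies the randomizer to $(\sigma\langle x,X\rangle,E^TX)$, and the server forms $Y=\sigma E\psi(z)\in x^\perp$. We claim that, uniformly in $x$, $v$ and $\lambda$,
$$\mathbb EY=(\mathcal I+o(1))\frac{\lambda a}d(v-ax),\qquad\mathbb E|Y|^2=\mathcal I+o(1),\qquad\mathbb EYY^T\preceq O(1/d)\,I_d. \tag{8}$$

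Put $p=\sqrt\lambda\,a$ and $y=\sqrt\lambda\,E^Tv$. The input of the randomizer has law $P_{(\sigma p,y)}$ on $\mathbb R^{1+k}$. This law tends to the standard Gaussian in total variation, which gives the second claim. The third follows from (7) and $\mathbb E[EE^T]\preceq kI_d/(d-1)$.

For the first claim, let $\Gamma(p,y)$ be the mean of $\psi(z)$ under the input law $P_{(p,y)}$. By Lemma A.2, its mixed derivative $\partial_p\partial_y\Gamma$ equals
$$A:=\mathbb E[\psi(z)\,gW^T]=\mathbb E[\psi\psi^T]$$
at the origin, and equals $A+O(\sqrt\theta)$ when $|(p,y)|^2\le2\theta$. Hence
$$\tfrac14\textstyle\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\,\Gamma(\sigma p,\sigma'y)=p\big(Ay+O(\sqrt\theta)|y|\big).$$
The vector $y$ is symmetric and independent of $\sigma$, with $\mathbb Eyy^T=\lambda(1-a^2)I_k/(d-1)$. Since $\operatorname{tr}A=\mathcal I$,
$$\mathbb E\langle Y,v\rangle=\lambda^{-1/2}\,\mathbb E\big[\sigma\langle\Gamma(\sigma p,y),y\rangle\big]=(\mathcal I+o(1))\frac{\lambda a(1-a^2)}d.$$
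The law of $Y$ is invariant under orthogonal maps that fix $x$ and $v$, and $Y\perp x$. So $\mathbb EY$ is a multiple of $v-ax$, and (8) follows.

*One round.* Take $N=\lceil\delta d^2/(\mathcal I\theta^2)\rceil$ new users, and replace $x$ by the unit vector in the direction of
$$x+\frac\theta d\sum_{i=1}^NY_i=x+(1+o(1))\frac\lambda\theta\,\delta a\,(v-ax)+\xi,$$
where $\xi\perp x$ has mean zero. By (8) and $|Y|\le1$, we have $\mathbb E|\xi|^2\le\delta+o(1)$, $\operatorname{Var}|\xi|^2=O(1/N+1/d)$ and $\mathbb E\langle\xi,v\rangle^2=O(1/d)$. Therefore
$$|\xi|^2\le\delta+\delta^2\qquad\text{and}\qquad|\langle\xi,v\rangle|\le\delta^2|a|,$$
except with probability $O(1/(da^2))$.

On this event, let $a_+$ be the new overlap. If $|a|\le\delta$, then
$$\frac{a_+^2}{a^2}\ge\frac{(1+\delta-2\delta^2)^2}{1+\delta+2\delta^2}\ge e^{\delta-C\delta^2}.$$
If $|a|>\delta$, the drift along $v$ has the sign of $a$ and the squared norm is at most $2$, so $|a_+|\ge\delta/2$. In both cases,
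$$a_+^2\ge\min\{e^{\delta-C\delta^2}a^2,\ \delta^2/4\}. \tag{9}$$

*The protocol.* Let $\omega=(\ln d)^{1/4}$. There are three phases.

1. Perform step 1 of Algorithm 1, so that $\langle x_0,v\rangle^2\ge1/(\omega d)$ with probability $1-o(1)$. Run $\mathrm{Probe}(x_0,V_2,\lceil\omega^3n_0\rceil)$. By Lemma 4.2, the result has $a^2\ge c\omega^2/d$ with probability $1-o(1)$.
2. Run $\lceil\ln d/(\delta-C\delta^2)\rceil$ rounds as above. By (9), the failure probabilities sum to $O(\omega^{-2}+\ln d/d)$, and the final vector $x$ has $|a|\ge\delta/2$.
3. Draw a fresh decomposition $V_1\oplus V_2\oplus V_3$. Since $\langle\Pi_{V_k}x,v\rangle-a/3\to0$ in probability, the normalized projections of $x$ onto $V_1$ and $V_2$ have overlap at least $\delta/8$ in absolute value, with probability $1-o(1)$. Use them in step 3 of Algorithm 1, with $\lceil\omega^3n_0\rceil$ users per probe. As in Section A.3, the error of the output tends to zero in probability.

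Phases 1 and 3 use $o(n^\star)$ users, and phase 2 uses at most $(1+C\delta)n^\star$. Taking $\delta$ small proves (a).

**Part (b).** Use the prior (1), and reveal the messages one at a time. Write $\mathbb E_t$ for the posterior expectation after $t$ messages, and $S_t$ for the score. To obtain the exact constant, we stop counting Fisher information in directions where the overlap is already large.

*A refined Lyapunov function.* We construct subspaces $\{0\}=U_0\subseteq U_1\subseteq\cdots$ determined by the transcript, with projections $\Pi_t$ and $\Pi_t^\perp=I-\Pi_t$. To obtain $U_t$, add to $U_{t-1}$ all eigenvectors of $\Pi_{t-1}^\perp\mathbb E_t[uu^T]\Pi_{t-1}^\perp$ with eigenvalue above $2/\delta$. By construction and the tower property,
$$\Pi_t^\perp\mathbb E_t[uu^T]\Pi_t^\perp\preceq(2/\delta)I,\qquad\mathbb E\dim U_t\le\mathbb E|\Pi_tu|^2. \tag{10}$$
Define
$$\Phi_t=(1-\delta)\,\mathbb E|\Pi_tu|^2+\mathbb E|\Pi_t^\perp S_t|^2.$$

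Let $y$ be a unit eigenvector added at time $t$, with $\nu=\mathbb E_t\langle y,u\rangle^2>2/\delta$. Gaussian integration by parts gives $\mathbb E_t[\langle y,u\rangle\langle y,S_t\rangle]=\nu-1$. By the Cauchy–Schwarz inequality,
$$\mathbb E_t\langle y,S_t\rangle^2\ge(\nu-1)^2/\nu\ge(1-\delta)\nu.$$
Enlarging the subspace therefore does not increase the Lyapunov function. The next score increment $s$ has mean zero given $u$ and the past, so
$$\Phi_{t+1}\le\Phi_t+\mathbb E|\Pi_t^\perp s|^2. \tag{11}$$

*The increment.* We use the notation of Section A.1. The next user has not spoken before, so $f=1$. Lemma A.2 gives $F_{f_z}=1+O(\theta)$ and $|s|^2\le C\tau^2d$. The vector $u$ lies outside the clipping ball with probability at most $18/d$, so that event contributes $O(\tau^2)$ to (11).

Let $M_z=\nabla^2F_{f_z}(0)$ and $R_z(u)=H_{f_z}(u)-\tau M_z\operatorname{clip}(u)$. Inside the ball,
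$$\Pi_t^\perp\nabla_uF_{f_z}=\tau\,\Pi_t^\perp M_z\Pi_tu+\tau\,\Pi_t^\perp M_z\Pi_t^\perp u+\Pi_t^\perp R_z(u). \tag{12}$$
We bound the three terms in turn.

For a unit vector $x\in U_t$, put $g=\langle x,X\rangle$ and $W=\Pi_t^\perp X$, with $X\sim P_0$. Then $\Pi_t^\perp M_zx=\mathbb E[gW\mid z]$. After averaging over the other coordinates of $X$, the message $z$ is the output of an $\epsilon$-LDP randomizer applied to $(g,W)$. Hence
$$\int|\Pi_t^\perp M_z\Pi_tu|^2\,Q(dz)\le\mathcal I_\epsilon|\Pi_tu|^2.$$

For the second term, (10) and $\|M_z\|_F\le C$ give $\mathbb E_t|M_z\Pi_t^\perp u|^2=O(1)$.

For the third term, $R_z$ is odd and $\|DR_z\|_F\le C\tau\sqrt\theta$ by Lemma A.2. Couple the posterior $\mu_t$ with $\gamma$ by using an independent Gaussian on $U_t$, and applying Fact A.1 on $U_t^\perp$ conditionally on $\Pi_tu$. This gives
$$W_2^2(\mu_t,\gamma)\le\mathbb E_t|\Pi_tu|^2+\dim U_t+\mathbb E_t|\Pi_t^\perp S_t|^2.$$
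By (4) and (10), the third term has mean square $O(\theta)\,\tau^2(1+\Phi_t)$.

Now combine these bounds in (12), using $|y+y'|^2\le(1+\delta)|y|^2+(1+1/\delta)|y'|^2$. Since $\theta\to0$, for large $d$ inequality (11) becomes
$$\Phi_{t+1}\le\big(1+(1+C\delta)\,\mathcal I_\epsilon\tau^2\big)\Phi_t+O(\tau^2).$$

*Conclusion.* We have $\Phi_0=0$ and $n\mathcal I_\epsilon\tau^2\le(1+\delta)^2(1-\eta)\ln d$. For small $\delta$, telescoping gives $\Phi_n=O(d^{1-\eta/2})$. The output $\hat v$ is determined by the transcript, so (10) implies
$$\mathbb E\langle\hat v,u\rangle^2\le2\,\mathbb E|\Pi_nu|^2+4/\delta=O(d^{1-\eta/2}).$$
The event $|u|^2\ge d/(1+\delta)$ has probability $1-o(1)$. On it, Assumption 2.1 holds with $v=u/|u|$, and $\langle\hat v,v\rangle^2\le2\langle\hat v,u\rangle^2/d$. Some admissible $(\lambda,v)$ therefore has $\mathbb E\langle\hat v,v\rangle^2=O(d^{-\eta/2})$. ∎
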